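\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\res}{\operatorname{res}}

\title{The Price of an Unknown Active Set: Optimal Complexity of Stochastic Hypergradients in Linearly Constrained Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the cost of estimating the hypergradient of a bilevel problem whose lower level is strongly convex and has linear inequality constraints. We do not assume strict complementarity, exact multipliers or a known active set. Let $\kappa$ be the condition number of the lower level and $\sigma^2$ the gradient noise. At a random point of a $\delta$-ball in $\RR^n$, accuracy $\alpha$ in every direction takes
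\[
\sigma^2\, n\,\delta^{-2}\,\alpha^{-2-\pi/\arctan(\kappa^{-1/2})+o(1)}
\]
stochastic gradients, up to logarithmic factors, uniformly in the number of constraints. The condition number thus enters the \emph{exponent}, which grows like $\pi\sqrt\kappa$. A fully first-order method attains this rate, and neither exact Hessians nor variance reduction can improve it. With exact gradients the complexity is $\Theta(\kappa\log(1/\alpha)+\sqrt\kappa\log(n/\delta))$, so at high accuracy differentiating the lower level costs a factor $\sqrt\kappa$ more than solving it. We also give a sharp error bound for implicit differentiation with a wrong or soft active set, and deduce finite-time convergence to Goldstein stationary points.
\end{abstract}

\section{Introduction}
Training a model through a quadratic program or a similar optimization layer \cite{optnet} leads to the bilevel problem
\begin{equation}\label{eq:problem}
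\min_{x\in\RR^n}F(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y:\;Ax-By-b\le0}g(x,y).
\end{equation}
Gradient methods for \eqref{eq:problem} need an oracle for the hypergradient $\nabla F$, which depends on the set of active constraints. The fast first-order oracles take this information as given, in the form of an exact multiplier \cite{kornowski} or a correctly identified active set \cite{zhao}. With noisy gradients, neither is available. Phan and Wang \cite{phanwang} therefore proposed to weight each constraint by an activation computed from an approximate primal--dual solution. They state that this gives error $O(\alpha)$ from $\tilde O(\alpha^{-2})$ samples.

At a prescribed point, no uniform guarantee of this kind is possible. Take $f=y$ and $g=\frac12(y-x\mp\Delta)^2$ on $y\ge0$. Then $F'(0)$ is $1$ or $0$, and noise hides the sign when $\Delta$ is small. Nonsmooth methods, however, query \emph{random} points \cite{zhang,cutkosky}. The relevant question is how many samples the hypergradient costs at a typical point. Differentiability almost everywhere does not answer it, because a line may cross exponentially many active sets.

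We answer it in terms of
\begin{equation}\label{eq:exponents}
\theta_*=\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad q_*=1+\frac1{\theta_*}.
\end{equation}
Our results are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Optimal sample complexity.} The cost is $\sigma^2n\delta^{-2}\alpha^{-2q_*+o(1)}$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The exponent $2q_*$ tends to $6$ as $\kappa\downarrow1$, equals $8$ at $\kappa=3$, and is about $33.5$ at $\kappa=100$. Without a quantitative constraint qualification, constant accuracy can require $\sigma^22^p/(2p)$ samples for $p$ constraints (Proposition~\ref{prop:exp}).
\item \textbf{Optimal gradient complexity.} Without noise, $\Theta(\kappa\log(1/\alpha)+\sqrt\kappa\log(n/\delta))$ gradients are necessary and sufficient for small $\alpha$, even for randomized algorithms (Theorems~\ref{thm:upper} and~\ref{thm:exact}).
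\item \textbf{Inexact active sets.} Any hard or soft active set with complementarity residual $\eta$ gives hypergradient error $\eta^{1/q_*-o(1)}$ at a typical point. The exponent is optimal, even for the bias (Theorem~\ref{thm:stability} and Remark~\ref{rem:bias}).
\item \textbf{Convergence.} The oracle yields $(\delta,\epsilon)$-Goldstein stationary points of $F$ with noise in both levels and no identification assumption (Theorem~\ref{thm:goldstein}).
\end{itemize}

\section{Related Work}
\textbf{Bilevel optimization with linear constraints.} Kornowski et al.\ \cite{kornowski} obtain a dimension-free first-order rate when exact multipliers are available. Zhao et al.\ \cite{zhao} reduce the oracle cost to $O(\log(1/\alpha))$ when the active set is identified, and give a weaker guarantee otherwise. Once a set has been guessed, our algorithm differentiates with that set frozen, as theirs does. Khanduri et al.\ \cite{khanduri} perturb the lower-level objective and use second derivatives. Hong and Grigas \cite{hong} study a barrier-smoothed objective. Without constraints, the optimal first-order rate for stochastic stationarity is $\epsilon^{-6}$, and conditioning affects only the prefactor \cite{gu}.

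Our starting point is the oracle of \cite{phanwang}. Our lower bounds show that its stated cost cannot hold with constants controlled by the assumed problem bounds, even at a random point. The argument there uses a linear rate for a solver whose noise does not vanish. We use no result from that paper.

\paragraph{Nonsmooth implicit differentiation.} Bolte, Pauwels and Vaiter \cite{bolte} and Grazzi, Pontil and Salzo \cite{grazzi} prove convergence rates for derivatives of piecewise smooth fixed points. The rates of \cite{grazzi} cover stochastic oracles. Their constants contain the inverse distance to a change of piece, and can be arbitrarily large. Our bounds contain no such margin. Exponentially long solution paths are known from \cite{gartner,mairal}, and our simplest example uses the sawtooth network of \cite{telgarsky}.

\paragraph{Fractional smoothness.} Bourdaud and Meyer \cite{bourdaud} and Oswald \cite{oswald} showed that $u\mapsto|u|$ is bounded on $H^{1+\theta}$ for $0<\theta<\frac12$. Musina and Nazarov \cite{musina} showed that it increases the seminorm, using the identity \eqref{eq:cross} below. We need the exact constant. Our passage from a half-line Hardy inequality to an interval follows an idea of Loss and Sloane \cite{loss}. Trading the slack in a contraction for extra regularity goes back to Meyers \cite{meyers}.

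\section{Problem Formulation and Implicit Gradients}
In \eqref{eq:problem}, $y\in\RR^m$ and there are $p$ constraints. The data $A,B,b$ are known. We count gradient evaluations of $f$ and $g$; projections and linear algebra involving only the constraints are not counted. Write $\lambda^*(x)$ for the multiplier and $s^*(x)=By^*(x)+b-Ax$ for the slack.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is $L_f$-Lipschitz and has a $C_f$-Lipschitz gradient. The function $g$ has a $C_g$-Lipschitz gradient and an $S_g$-Lipschitz Hessian, and $\mu I\preceq\nabla^2_{yy}g\preceq LI$. Also $\|A\|,\|B\|\le M_h$.
\end{assumption}
\begin{assumption}[Uniform LICQ]\label{as:licq}
The lower level is feasible for every $x$. There are $s_0,\gamma,\bar\gamma>0$ such that the rows indexed by $J(x)=\{i:s_i^*(x)\le s_0\}$ satisfy $\gamma^2I\preceq B_{J(x)}B_{J(x)}^\top\preceq\bar\gamma^2I$.
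\end{assumption}
\begin{assumption}[Noise]
We have unbiased estimates of $\nabla f$ and $\nabla g$, independent across calls, with variance at most $\sigma^2$.
\end{assumption}
Compared with \cite{phanwang}, we add a Lipschitz Hessian and make the linear independence constraint qualification (LICQ) quantitative. Assumption~\ref{as:licq} holds whenever $B$ has full row rank. For an orthant or a box it holds with $\gamma=\bar\gamma=1$. It allows arbitrarily small positive slacks and multipliers. Define
\[
\kappa=\frac L\mu\cdot\frac{\bar\gamma^2}{\gamma^2},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \bar L=L_f\Big(1+\frac{C_g}\mu\Big)\Big(1+\frac{M_h}\gamma\Big).
\]
We take $\kappa>1$, and we scale the constraints so that $\gamma\bar\gamma=\sqrt{\mu L}$. Let $K\ge2$ bound $L_f$, $C_f$, $C_g$, $S_g$, $L$, $M_h$, $\bar\gamma$, $1/\mu$, $1/\gamma$ and $1/s_0$. Given $0<\theta<\theta_*$, the letter $C$ denotes quantities bounded by a fixed power of $K/(\theta_*-\theta)$. They do not depend on $n$, $m$ or $p$. Appendix~\ref{app:reg} shows that $y^*$, $\lambda^*$ and $s^*$ are $C$-Lipschitz, so $\nabla F$ exists almost everywhere.

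\subsection{Accuracy and Stationarity}
\begin{definition}\label{def:acc}
Let $x$ be uniform in a ball of radius $\delta\le\frac12$, and let $\alpha\in(0,1)$. An estimator $\tilde\nabla F$ is \emph{$\alpha$-accurate} on the ball if
\[
\EE\,\langle\tilde\nabla F(x)-\nabla F(x),v\rangle^2\le\alpha^2\quad\text{for every fixed unit vector }v.
\]
\end{definition}
Such an estimator has bias at most $\alpha$ in norm, which is what an outer loop needs. Our lower bounds apply a fortiori to Euclidean mean-square error $\alpha^2$. Our upper bounds cover that criterion when $\alpha$ is replaced by $\alpha/\sqrt n$.

\begin{definition}[\cite{goldstein,zhang}]
Let $\partial_\delta F(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. The point $x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.
\end{definition}

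\subsection{Soft Active Sets}
A \emph{soft active set} at $x$ is a vector $\rho\in[0,1]^p$ supported in $J(x)$. Let $H=\nabla^2_{yy}g$ and $W=\nabla^2_{yx}g$ at $(x,y^*(x))$. For a direction $v$, consider
\begin{equation}\label{eq:lin}
H\dot y+Wv=B^\top\dot\lambda,\qquad \dot s=B\dot y-Av,\qquad (1-\rho)\dot\lambda+\rho\dot s=0,
\end{equation}
where products with $\rho$ are coordinatewise. This system has a unique solution (Appendix~\ref{app:stab}). Define the \emph{implicit gradient} $G$ and the \emph{residual} by
\[
\langle G(x,\rho),v\rangle=\langle\nabla_xf,v\rangle+\langle\nabla_yf,\dot y\rangle,\qquad
\res(x,\rho)=\|(1-\rho)\lambda^*(x)+\rho s^*(x)\|.
\]
Given estimates $\tilde\lambda,\tilde s$, the threshold rule $\rho_i=\mathbf 1[\tilde\lambda_i>\tilde s_i]$ satisfies
\begin{equation}\label{eq:threshold}
\res(x,\rho)\le\|\tilde\lambda-\lambda^*\|+\|\tilde s-s^*\|.
\end{equation}
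Indeed, coordinate $i$ contributes only when $\lambda^*_i-s^*_i$ and its estimate differ in sign, and then it contributes $|\lambda_i^*-s_i^*|$.

\section{Error Analysis with an Inexact Active Set}
We first state the oracle. We then show that solution paths have $1+\theta$ derivatives for every $\theta<\theta_*$ (Lemmas~\ref{lem:abs} and~\ref{lem:reg}). This controls the error of a wrong active set (Theorem~\ref{thm:stability}), and Theorem~\ref{thm:upper} gives the total cost. Full proofs are in the appendix.

\subsection{The Stochastic Oracle}
Write $\hat\nabla^{\,e}$ for the average of $1+\lfloor\sigma^2/e^2\rfloor$ fresh stochastic gradients. Its mean-square error is at most $e^2$.

\begin{algorithm}[ht]
\caption{First-Order Hypergradient Oracle with a Guessed Active Set}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x$, tolerances $\eta\le\tau^2<1$.
\STATE Find a feasible $\tilde y$ with $\EE\|\tilde y-y^*(x)\|^2\le\eta^2$ by minibatch projected gradient descent (accelerated if $\sigma=0$).
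\STATE Set $\tilde s=B\tilde y+b-Ax$ and $\tilde J=\{i:\tilde s_i\le s_0/2\}$.
\STATE Set $\tilde\lambda_{\tilde J}=(B_{\tilde J}^\top)^\dagger\hat\nabla^{\,\eta}_yg(x,\tilde y)$, with $\tilde\lambda_i=0$ elsewhere, and $I=\{i:\tilde\lambda_i>\tilde s_i\}$.
\STATE Define $d(u)=\hat\nabla^{\,\tau}f(x,\tilde y)+\tau^{-1}\big(\hat\nabla^{\,\tau^2}g(x,\tilde y+\tau u)-\hat\nabla^{\,\tau^2}g(x,\tilde y)\big)$.
\STATE From $u=0$, repeat $u\leftarrow\Pi(u-d_y(u)/L)$ for $\lceil\kappa\log(1/\tau)\rceil$ steps, where $\Pi$ projects onto $\{u:B_Iu=0,\ \|u\|\le L_f/\mu\}$.
\STATE \textbf{Output:} $d_x(u)+A_I^\top(B_I^\top)^\dagger d_y(u)$, projected onto the ball of radius $\bar L$.
\end{algorithmic}
\end{algorithm}

The set $I$ may be wrong at nearly every $x$. The analysis shows that the misclassified constraints carry little of the derivative.

\subsection{Regularity Along Lines}
For $0<\theta<\frac12$ and a Lipschitz function $u:\RR\to\RR^k$ whose derivative has compact support, let
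\begin{equation}\label{eq:seminorm}
[u]_\theta^2=\frac1{2\pi}\int|\xi|^{2\theta}\|\widehat{u'}(\xi)\|^2d\xi
=\frac{c_\theta}2\iint\frac{\|u'(t)-u'(t')\|^2}{|t-t'|^{1+2\theta}}\,dt\,dt',
\end{equation}
where $c_\theta=\Gamma(1+2\theta)\sin(\pi\theta)/\pi\le\theta$. Absolute values of vectors are coordinatewise.

\begin{lemma}[Absolute Value]\label{lem:abs}
$[\,|u|\,]_\theta\le\Lambda(\theta)\,[u]_\theta$, where $\Lambda(\theta)=\tan(\frac\pi4+\frac{\pi\theta}2)$.
\end{lemma}

\begin{lemma}[Solution Paths]\label{lem:reg}
Let $0<\theta<\theta_*$, $\|v\|=1$ and $\ell\le1$. Let $w(t)=(y^*,\lambda^*,s^*)(x_0+tv)$ for $t\in[0,\ell]$, extended by constants. Then $[w]_\theta\le C\ell^{1/2-\theta}$.
\end{lemma}
\begin{proof}[Proof sketch]
The vector $z=\lambda^*-s^*$ is a fixed point of an absolute value followed by a smooth $r$-contraction. The seminorm stays bounded under iteration if $r\Lambda(\theta)<1$, which is the condition $\theta<\theta_*$.
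\end{proof}

\subsection{Active-Set Error and Total Cost}
\begin{theorem}[Stability of Implicit Differentiation]\label{thm:stability}
Let $0<\theta<\theta_*$ and $q=1+1/\theta$. Let $x$ be uniform in a ball of radius $\delta\le\frac12$. Let $\rho$ be any soft active set at $x$, possibly random and dependent on $x$, with $\EE\res(x,\rho)^2\le\eta^2$. Then for every unit vector $v$,
\[
\EE\,\langle G(x,\rho)-\nabla F(x),v\rangle^2\le C\,(\eta\sqrt n/\delta)^{2/q}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The error is controlled by the derivatives of the misclassified multipliers and slacks. These functions are small and nonnegative. A nonnegative function can be both small and steep only where its derivative changes quickly, and Lemma~\ref{lem:reg} limits how often that happens.
\end{proof}

\begin{theorem}[Oracle Complexity]\label{thm:upper}
Let $q=1+1/\theta>q_*$, and suppose $\|y^*\|\le R$ on the ball, with $R\ge2$. With $\tau=\alpha/C$ and $\eta=\tau^q\delta/\sqrt n$, Algorithm~\ref{alg:oracle} is $\alpha$-accurate and uses at most
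\[
C\Big(1+\frac{\sigma^2n}{\delta^2}\Big(\frac C\alpha\Big)^{2q}\Big)\log\frac R\eta
\]
stochastic gradients. If $\sigma=0$, the choice $\theta=\theta_*/2$ uses $O\big(\kappa\log(K/\alpha)+\sqrt\kappa\log(nR/\delta)\big)$ gradients.
\end{theorem}

\section{Matching Lower Bounds}
The hard instances have a linear upper level and the constraints $y\ge0$. They come in pairs that have nearly equal data but different hypergradients at typical points.

\begin{lemma}[Hard Pair]\label{lem:pair}
Let $\kappa>1$ and $0<q<q_*$. For all sufficiently small $\alpha$ there are a symmetric $H$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ and vectors with $\|a\|\le2$ and $\|d_\pm\|,\|d_1\|\le1/(2\sqrt\kappa)$, such that
\[
F_\pm(t)=a^\top\argmin_{y\ge0}\big\{\tfrac12y^\top Hy-(d_\pm+td_1)^\top y\big\}
\]
satisfy $\int_0^1|F_+'-F_-'|\,dt\ge7\alpha$, while $\|d_+-d_-\|\le\alpha^q$.
\end{lemma}
\begin{proof}[Proof sketch]
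These programs simulate every network $u=N|u|+c(t)$ with $\|N\|\le r$. We fold dilated copies of a profile that nearly attains equality in Lemma~\ref{lem:abs}, and let $N$ reassemble the harmonics into new copies. The dilations lie in a finitely generated multiplicative group. This makes the spectrum sparse enough that a \emph{single} frequency $\nu$ has amplitude $\nu^{-1-\theta_*-o(1)}$. Shifting one coefficient by that amplitude reverses the sign of this wave in $F$.
\end{proof}

In the next two theorems, $n\ge1$ and $\delta\le\frac12$ are arbitrary. The instances have condition number $\kappa$ and $K,R\le4\sqrt\kappa$. Algorithms may be randomized and adaptive, and may query anywhere.

\begin{theorem}[Sample Lower Bound]\label{thm:lower}
Let $\kappa>1$, $0<q<q_*$ and $\alpha\le\alpha_0(\kappa,q)$. No algorithm that uses at most $\sigma^2n\delta^{-2}\alpha^{-2q}$ samples is $\alpha$-accurate on all instances. This holds even if $g$ is quadratic with a known Hessian and each sample reveals the whole function $g(\cdot,\cdot;\zeta)$.
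\end{theorem}

\begin{theorem}[Gradient Lower Bound]\label{thm:exact}
There is an absolute constant $c>0$ such that the following holds for $\kappa\ge4$ and $\alpha\le\alpha_0(\kappa)$. No algorithm that uses at most $c\big(\kappa\log(1/\alpha)+\sqrt\kappa\log(n/\delta)\big)$ exact values and gradients is $\alpha$-accurate on all instances.
\end{theorem}

Qualitative LICQ and a Lipschitz solution map, as assumed in \cite{phanwang}, give no polynomial bound.

\begin{proposition}[Exponential Cost]\label{prop:exp}
For every even $p\ge6$ there are two instances with $n=1$, $m=p$, invertible $B$, $\nabla^2_{yy}g=I$, and $\sqrt2$-Lipschitz $f$ and $y^*$, with the following property. Every estimator that uses at most $\sigma^22^p/(2p)$ samples has mean-square error at least $1/32$ at a uniform $x\in[0,1]$ on one of them.
\end{proposition}

\begin{remark}[The Bias Is Also Large]\label{rem:bias}
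In Lemma~\ref{lem:pair}, let $\rho^\pm(t)$ indicate the positive multipliers of the two instances. Used in the $+$ instance, $\rho^-$ has residual $O_\kappa(\alpha^q)$ by \eqref{eq:threshold}. It gives $G(t,\rho^-)=F'_-(t)$ almost everywhere, because the Hessians agree. Use $\rho^-$ where $F_-'-F_+'$ has the sign that carries more of its $L^1$ mass, and $\rho^+$ elsewhere. The mean error then has magnitude at least $3\alpha$. So Theorem~\ref{thm:stability} fails for every $q<q_*$, even as a bound on the bias.
\end{remark}

\section{Bilevel Algorithm and Convergence Analysis}
We use the online-to-nonconvex conversion of \cite{cutkosky}, as do \cite{kornowski,phanwang}, and perturb each query point.

\begin{algorithm}[ht]
\caption{Outer Loop with Perturbed Queries}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, block length $M$, horizon $T$ divisible by $M$. Set $D=\delta/(2M)$ and $\Delta_1=0$.
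\FOR{$t=1,\dots,T$}
\STATE Set $x_t=x_{t-1}+\Delta_t$ and draw $z_t$ uniformly from $[x_{t-1},x_t]$.
\STATE Let $g_t$ be the output of Algorithm~\ref{alg:oracle} at a uniform point within distance $\delta/2$ of $z_t$.
\STATE Let $\Delta_{t+1}$ be the projection of $\Delta_t-Dg_t/(\bar L\sqrt M)$ onto the ball of radius $D$.
\ENDFOR
\STATE \textbf{Output:} the mean $x_{\rm out}$ of the $z_t$ over one of the $T/M$ consecutive blocks, chosen uniformly.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Goldstein Stationarity]\label{thm:goldstein}
Let $F(x_0)-\inf F\le\Delta_F$, $\delta,\epsilon\in(0,1]$ and $q>q_*$. Take $\alpha=\epsilon/4$, $M=\lceil(16\bar L/\epsilon)^2\rceil$ and $T/M=\lceil8(\Delta_F+\bar L\delta)/(\delta\epsilon)\rceil$. Then $\EE\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))\le\epsilon$. For fixed problem constants, the number of stochastic gradients is
\[
\tilde O\big(\delta^{-1}\epsilon^{-3}+\sigma^2n\,\delta^{-3}\epsilon^{-3-2q}\big).
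\]
\end{theorem}

\section{Conclusion and Future Work}
Implicit differentiation does not need the correct active set. It does need the lower level solved to tolerance $\alpha^{q_*+o(1)}$ in the worst case, and this determines both the sample complexity and the gradient complexity of the hypergradient.

The lower bounds concern hypergradient oracles, and we do not claim that Theorem~\ref{thm:goldstein} is optimal for stationarity. Methods based on approximate values of $F$, such as the zeroth-order method of \cite{kornowski}, never estimate $\nabla F$ at a point and need only a fixed polynomial tolerance. Our results favor such smoothing when the lower level is noisy and ill-conditioned.

Three questions remain open: (i) the behavior at the endpoint $q=q_*$; (ii) the sharp dependence on $n$ for Euclidean error; and (iii) the number of constraints needed to force the exponent $2q_*$, which our construction does not bound.

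\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:abs}}
It suffices to treat scalar $u$. Put $\omega=1+\theta$ and $C_H=\Gamma(\omega+\frac12)^2/\pi$. Let $\langle\cdot,\cdot\rangle_\theta$ be the inner product associated with $[\cdot]_\theta$.

\paragraph{Step 1: Hardy's inequality on a half-line.}
Let $u\in C_c^\infty(0,\infty)$, and let $w$ be the Riemann--Liouville integral of $u''$ of order $1-\theta$. Then $w$ is supported in $(0,\infty)$, $\|w\|_{L^2}=[u]_\theta$, and $u$ is the integral of $w$ of order $\omega$:
\[
t^{-\omega}u(t)=\frac1{\Gamma(\omega)}\int_0^1(1-z)^{\omega-1}w(tz)\,dz.
\]
Minkowski's inequality and $\|w(z\,\cdot)\|_{L^2}=z^{-1/2}\|w\|_{L^2}$ give $C_H\int u^2t^{-2\omega}dt\le[u]_\theta^2$.

\paragraph{Step 2: Hardy's inequality on an interval.}
For $u\in C_c^\infty(0,1)$ and complex $\zeta$, put $u_\zeta(z)=(1+z)^{2\zeta-1}u(z/(1+z))$ for $z>0$, extended by zero. We claim that for $\operatorname{Re}\zeta>-\frac12$,
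\[
\int|\xi|^{2\zeta}\hat u(\xi)\hat u(-\xi)\,d\xi=\int|\xi|^{2\zeta}\hat u_\zeta(\xi)\hat u_\zeta(-\xi)\,d\xi.
\]
For real $\zeta\in(-\frac12,0)$, the left side is a constant times $\iint u(t)u(t')|t-t'|^{-1-2\zeta}$. Substitute $t=z/(1+z)$, for which $dt=(1+z)^{-2}dz$ and $|t-t'|=|z-z'|/((1+z)(1+z'))$. This gives the right side. Both sides are analytic in $\zeta$, so the claim follows.

Take $\zeta=\omega$ and apply Step 1 to $u_\omega$. The same substitution gives $C_H\int u^2(\frac1t+\frac1{1-t})^{2\omega}dt\le[u]^2_\theta$. Since $2\omega\ge1$, rescaling yields, for $u\in C_c^\infty(a,b)$,
\begin{equation}\label{eq:hardy}
C_H\int_a^bu(t)^2\big((t-a)^{-2\omega}+(b-t)^{-2\omega}\big)dt\le[u]_\theta^2.
\end{equation}

\paragraph{Step 3: disjoint bumps.}
Let $0\le u_j\in C_c^\infty(a_j,b_j)$ for finitely many disjoint intervals, ordered from left to right. For $i\ne j$, two integrations by parts in \eqref{eq:seminorm} give
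\begin{equation}\label{eq:cross}
\langle u_i,u_j\rangle_\theta=\frac{\Gamma(2\omega+1)\sin\pi\theta}\pi\iint\frac{u_i(t)u_j(t')}{|t-t'|^{1+2\omega}}\,dt\,dt'\ge0.
\end{equation}
For $i<j$, $t\in(a_i,b_i)$ and $t'\in(a_j,b_j)$, we have
\[
2u_i(t)u_j(t')\le u_i(t)^2\Big(\frac{t'-b_i}{b_i-t}\Big)^{\omega-1/2}+u_j(t')^2\Big(\frac{a_j-t}{t'-a_j}\Big)^{\omega-1/2},
\]
because the product of the two weights is at least $1$. Insert this in \eqref{eq:cross} and sum over pairs. Enlarge the integration range to all $t'>b_i$ in the first term and to all $t<a_j$ in the second, and use
\[
\int_0^\infty\frac{(z/h)^{\omega-1/2}}{(h+z)^{1+2\omega}}\,dz=\frac{\Gamma(\omega+\frac12)^2}{\Gamma(2\omega+1)}\,h^{-2\omega}.
\]
Together with \eqref{eq:hardy}, this shows that $X=\sum_{i\ne j}\langle u_i,u_j\rangle_\theta$ and $Y=\sum_j[u_j]_\theta^2$ satisfy $X\le Y\sin\pi\theta$. For any signs, $u=\sum\pm u_j$ has $[u]_\theta^2\ge Y-X$ and $[\,|u|\,]_\theta^2=Y+X$. The lemma follows for such $u$, because $\Lambda(\theta)^2=(1+\sin\pi\theta)/(1-\sin\pi\theta)$.

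\paragraph{Step 4: approximation.}
A compactly supported piecewise linear function is a finite signed sum of nonnegative bumps on disjoint intervals. Each bump lies in $H^{1+\theta}$, since $\theta<\frac12$. Shrinking and mollifying it approximates it in that space by a bump as in Step 3. So the lemma holds for these functions.

For general $u$ with $[u]_\theta<\infty$, cut off smoothly at distance $P$, which changes the seminorm by $O(P^{-1/2-\theta})$. Then mollify and interpolate linearly on a fine grid. This gives compactly supported piecewise linear $u_k\to u$ pointwise, with $[u_k]_\theta\to[u]_\theta$. By Plancherel's theorem, $[w]_\theta^2$ is a constant multiple of
\[
\iint|w(t+h)-2w(t)+w(t-h)|^2|h|^{-3-2\theta}dt\,dh.
\]
By Fatou's lemma it is therefore lower semicontinuous under pointwise convergence. Applying this to $|u_k|\to|u|$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
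\paragraph{A fixed-point equation.}
We use the classical modulus form of the complementarity conditions. Fix $x_0$ and keep only the constraints in $J=J(x_0)$. For $\lambda\in\RR^J$, let $Y(x,\lambda)$ solve $\nabla_yg(x,Y)=B_J^\top\lambda$, and put $S(x,\lambda)=B_JY+b_J-A_Jx$. By our normalization,
\begin{equation}\label{eq:Q}
Q:=\partial_\lambda S=B_J(\nabla^2_{yy}g)^{-1}B_J^\top\quad\text{has spectrum in }[\kappa^{-1/2},\kappa^{1/2}].
\end{equation}
Hence $\lambda\mapsto\lambda+S(x,\lambda)$ is a strongly monotone diffeomorphism. Define $\mathcal R$ by $\mathcal R(x,\lambda+S)=\lambda-S$. Its derivative in the second argument is $(I-Q)(I+Q)^{-1}$, of norm at most $r$. By the implicit function theorem and Assumption~\ref{as:smooth}, the derivatives of $Y$ and $\mathcal R$ are bounded by $C$ and are $C$-Lipschitz.

The KKT conditions of the reduced problem say that $\lambda=z_+$ and $S=z_-$ for some $z$. This is equivalent to $z=\mathcal R(x,|z|)$. The map is a contraction and $1/(1-r)\le\sqrt\kappa$, so $z$ is $C$-Lipschitz in $x$. The omitted constraints have slack above $s_0$ at $x_0$, and they remain inactive within distance $1/C$. There the reduced solution is the true one. In particular, $y^*$, $\lambda^*$ and $s^*$ are globally $C$-Lipschitz.

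\paragraph{The seminorm.}
Split the segment into at most $C$ pieces of length at most $1/C$. The derivative $w'$ is the sum of its restrictions to the pieces. By the triangle inequality, we may assume that one reduced problem is valid on the whole segment. Let $x(t)=x_0+tv$, extended by constants outside $[0,\ell]$.

Suppose that $\Phi(x,u)$ has a derivative that is bounded by $C$ and $C$-Lipschitz, with $\|\partial_u\Phi\|\le a$. Let $u(t)$ be $C$-Lipschitz with $u'$ supported in $[0,\ell]$. We claim
\begin{equation}\label{eq:compose}
[\Phi(x(\cdot),u(\cdot))]_\theta\le a[u]_\theta+C\ell^{1/2-\theta}.
\end{equation}
Write $\chi=\mathbf 1_{[0,\ell]}$. By the chain rule, the derivatives of the composition at $t$ and $t'$ differ by at most
\[
a\|u'(t)-u'(t')\|+C|\chi(t)-\chi(t')|+C\min(|t-t'|,\ell)\chi(t').
\]
In \eqref{eq:seminorm}, the squares of the last two terms contribute at most $C\ell^{1-2\theta}/(1-2\theta)$ and $C\ell^{3-2\theta}$. Since $1-2\theta\ge2(\theta_*-\theta)$, Minkowski's inequality gives \eqref{eq:compose}.

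Now iterate $z^0=0$ and $z^{k+1}(t)=\mathcal R(x(t),|z^k(t)|)$. These functions are uniformly $C$-Lipschitz. By \eqref{eq:compose} and Lemma~\ref{lem:abs},
\[
[z^{k+1}]_\theta\le r\Lambda(\theta)[z^k]_\theta+C\ell^{1/2-\theta}.
\]
We have $r\Lambda(\theta_*)=1$ and $(\log\Lambda)'=\pi/\cos\pi\theta\ge\pi$, so $r\Lambda(\theta)\le e^{-\pi(\theta_*-\theta)}$. Thus $[z^k]_\theta\le C\ell^{1/2-\theta}$ for all $k$, and lower semicontinuity gives the same bound for $z$. The bound passes to $\lambda^*_J=(z+|z|)/2$ by Lemma~\ref{lem:abs}, and then to $y^*$ and $s^*$ by \eqref{eq:compose}.\qed

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stab}
\paragraph{The linear system.}
Take $J=J(x)$ and $Q$ as in \eqref{eq:Q}. Outside $J$, system \eqref{eq:lin} forces $\dot\lambda_i=0$. Eliminating $\dot y$ and $\dot s$ leaves the operator $\xi\mapsto(1-\rho)\xi+\rho Q\xi$ on $\RR^J$. It satisfies
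\[
2\|(1-\rho)\xi+\rho Q\xi\|=\|(I+Q)\xi-(2\rho-1)(I-Q)\xi\|\ge(1-r)\|\xi\|.
\]
So \eqref{eq:lin} has a unique solution.

At a point of differentiability, the true derivatives $(y',\lambda',s')$ in direction $v$ satisfy the first two equations of \eqref{eq:lin}, and $\lambda'$ vanishes outside $J$. Apply the inequality to $\xi=(\lambda'-\dot\lambda)_J$. Since $y'-\dot y=H^{-1}B_J^\top\xi$,
\begin{equation}\label{eq:pointwise}
|\langle G(x,\rho)-\nabla F(x),v\rangle|\le C\,\|(1-\rho)\lambda'+\rho s'\|.
\end{equation}
A nonnegative function has zero derivative wherever it vanishes and is differentiable. Hence $G=\nabla F$ almost everywhere if $\rho$ indicates the positive multipliers.

\paragraph{One chord.}
Consider a chord of the ball in direction $v$, of length $\ell\le1$. Extend $\lambda^*$ and $s^*$ by constants beyond it, so that they stay nonnegative. Let $w\ge0$ be Lipschitz and $h>0$. Evaluating $w$ at $t-h\operatorname{sign}w'(t)$ gives the Glaeser-type inequality \cite{glaeser}
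\[
|w'(t)|\le\frac{w(t)}h+\frac1h\int_{-h}^h|w'(t+k)-w'(t)|\,dk.
\]
Apply this to each $\lambda_i^*$ with weight $1-\rho_i$, and to each $s_i^*$ with weight $\rho_i$. In the integral terms, bound the weights by $1$. Plancherel's theorem gives $\|w'(\cdot+k)-w'\|_{L^2}\le2|k|^\theta[w]_\theta$. Therefore \eqref{eq:pointwise}, Minkowski's inequality and Lemma~\ref{lem:reg} yield
\[
\int_0^\ell\EE_\rho\langle G-\nabla F,v\rangle^2dt\le\frac C{h^2}\int_0^\ell\EE_\rho\res^2dt+Ch^{2\theta}\ell^{1-2\theta}.
\]

\paragraph{All chords.}
The volumes $V_n$ of the unit balls satisfy
\begin{equation}\label{eq:vol}
\sqrt{n/(2\pi)}\le V_{n-1}/V_n\le\sqrt n.
\end{equation}
Let $\ell(x)$ be the length of the chord through $x$, and put $\ell_0=\delta/\sqrt n$. Fubini's theorem gives $\EE[1/\ell(x)]=V_{n-1}/(\delta V_n)\le1/\ell_0$. Since $2\theta<1$, Jensen's inequality gives $\EE\,\ell(x)^{-2\theta}\le\ell_0^{-2\theta}$. Integrating over chords, the mean-square error is at most $C(\eta^2/h^2+(h/\ell_0)^{2\theta})$. Take $h=\ell_0(\eta/\ell_0)^{1/(1+\theta)}$ and use $\theta/(1+\theta)=1/q$.\qed

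\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{The lower-level solve.}
Start from the projection of $0$ onto the feasible set. A projected gradient step of size $1/L$ contracts by $1-\mu/L$. With the estimates $\hat\nabla^{\,\mu\eta/2}$, the $L^2$ error after $k$ steps is at most $(1-1/\kappa)^kR+\eta/2$. So line 2 costs $C(1+\sigma^2\eta^{-2})\log(R/\eta)$ samples. If $\sigma=0$, the accelerated method \cite{nesterov} needs $O(\sqrt\kappa\log(KR/\eta))$ gradients.

\paragraph{The guessed set.}
The event $\mathcal E=\{\|\tilde s-s^*\|\le s_0/2\}$ fails with probability at most $C\eta^2$. On $\mathcal E$, the set $\tilde J$ contains every active constraint and $I\subseteq\tilde J\subseteq J(x)$. Thus $\lambda^*_{\tilde J}=(B_{\tilde J}^\top)^\dagger\nabla_yg(x,y^*)$, and $\EE[\mathbf 1_{\mathcal E}\|\tilde\lambda-\lambda^*\|^2]\le C\eta^2$.

Let $\rho=\mathbf 1_I$ on $\mathcal E$, and let $\rho$ indicate the positive multipliers otherwise. This is a soft active set, and $\EE\res^2\le C\eta^2$ by \eqref{eq:threshold}.

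\paragraph{The adjoint solve.}
On $\mathcal E$, let $u_I$ minimize $\frac12u^\top Hu+\langle\nabla_yf,u\rangle$ subject to $B_Iu=0$. Then $\|u_I\|\le L_f/\mu$, and $Hu_I+\nabla_yf=B_I^\top\nu$ for some $\nu$. Pairing this identity with $\dot y$ from \eqref{eq:lin} gives
\[
G(x,\mathbf 1_I)=\nabla_xf+W^\top u_I+A_I^\top(B_I^\top)^\dagger(Hu_I+\nabla_yf).
\]
This formula holds for every subset of $J(x)$, and it shows that $\|G\|\le\bar L$. In particular, $F$ is $\bar L$-Lipschitz.

For $\|u\|\le L_f/\mu$, the vector $d(u)$ is within $C(\tau+\eta)$ in $L^2$ of $\nabla f+(W^\top u,Hu)$. The exact version of line 6 contracts toward $u_I$ by $1-1/\kappa$. Hence, on $\mathcal E$, the final $u$ has $L^2$ error at most $C\tau$, and the output is within $C\tau$ of $G(x,\rho)$ in $L^2$. The complement of $\mathcal E$ adds at most $C\eta^2$ to the squared error.

By Theorem~\ref{thm:stability}, the mean-square error in direction $v$ is at most $C\tau^2+C(\eta\sqrt n/\delta)^{2/q}\le C\tau^2$. This is at most $\alpha^2$ when the constant in $\tau=\alpha/C$ is large enough.

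Lines 5--7 use $O(\kappa(1+\sigma^2\tau^{-4})\log(1/\tau))$ samples, and $\tau^{-4}\le\eta^{-2}$ because $q>3$. This proves the first bound. For the second, $\theta_*\ge1/(2\sqrt\kappa)$, so $\theta=\theta_*/2$ gives $q\le5\sqrt\kappa$ and $C\le K^{O(1)}$.\qed

\subsection{Networks as Quadratic Programs}\label{app:net}
Let $N\in\RR^{k\times k}$ have $\|N\|\le r$, and let $u$ be the unique solution of $u=N|u|+c$. Define a linear map $M$ on $\RR^{2k}$ by
\[
M(z,z)=(Nz,-Nz),\qquad M(z,-z)=(N^\top z,N^\top z).
\]
It is symmetric and $\|M\|\le r$. Put
\[
H=(I+M)^{-1}(I-M),\qquad d=(I+M)^{-1}(c,-c).
\]
The spectrum of $H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

The vectors $y=(u_+,u_-)$ and $\lambda=(u_-,u_+)$ are nonnegative and complementary. They satisfy $y-\lambda=M(y+\lambda)+(c,-c)$, which is the equation $\lambda=Hy-d$. So $y$ minimizes $\frac12y^\top Hy-d^\top y$ over $y\ge0$. Moreover, $|u_i|=\langle(e_i,e_i),y\rangle$ is a linear function of the minimizer.

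\subsection{Proof of Lemma~\ref{lem:pair}}
Choose $\theta\in(\theta_*,\frac12)$ with $1+1/\theta>q$. Then choose $r_0<r$ with $r_0\Lambda(\theta)>1$, and put $\omega=1+\theta$. Constants in this proof depend only on $\kappa$ and $q$.

\paragraph{Step 1: a nearly extremal profile.}
For an even periodic function $P=P_0+\sqrt2\sum_{j\ge1}P_j\cos jt$, let $E(P)=\sum_jj^{2\omega}P_j^2$. For $\frac12+\theta<z<1$, consider $P^z(t)=\operatorname{sign}(\cos t)|2\cos t|^z$. Cauchy's cosine integral is
\[
\mathcal I_j=\int_{-\pi/2}^{\pi/2}(2\cos t)^z\cos jt\,dt=\frac{\pi\,\Gamma(z+1)}{\Gamma(1+\frac{z+j}2)\Gamma(1+\frac{z-j}2)}.
\]
The reflection formula and Stirling's formula give
\[
|\mathcal I_j|=\Gamma(z+1)\,(j/2)^{-1-z}\,\big|\sin\tfrac{\pi(j-z)}2\big|\,(1+O(1/j)),
\]
uniformly for $z$ near $\frac12+\theta$. Up to a common factor, the nonzero coefficients of $P^z$ are the $\mathcal I_j$ with $j$ odd, and those of $|P^z|$ are the $\mathcal I_j$ with $j$ even.

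As $z\downarrow\frac12+\theta$, the sums of $j^{2\theta-2z}$ over odd and even $j$ both diverge, while their difference stays bounded. Therefore
\[
E(|P^z|)/E(P^z)\longrightarrow\tan^2\big(\tfrac\pi2(\tfrac12+\theta)\big)=\Lambda(\theta)^2.
\]
Fix $z$ with $E(P^z)<r_0^2E(|P^z|)$. The Fourier series of $P^z$ converges uniformly. By Fatou's lemma, some partial sum $P$ satisfies the same strict inequality.

Write $a_j$ and $b_j$ for the coefficients of $P$ and $|P|$, and note that $a_0=0$. We can choose an integer $J\ge\max(2,\deg P)$ and then $\varepsilon>0$ so that
\begin{equation}\label{eq:gain}
e^{4\varepsilon J}\sum_{j=1}^Jj^{2\omega}a_j^2\le r_0^2\sum_{j=1}^Jj^{2\omega}b_j^2,
\end{equation}
and so that $\theta'=\theta+\varepsilon/\log2$ still satisfies $1+1/\theta'>q$.

\paragraph{Step 2: a curve that reproduces itself under folding.}
Let $\mathcal G$ be the set of rationals $\nu\ge1$ that are products of integer powers of primes at most $J$. Let $\operatorname{len}(\nu)$ be the sum of the absolute values of these powers, and put $w_\nu=\nu^{-\omega}e^{-\varepsilon\operatorname{len}(\nu)}$.

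Give $\mathcal G\times[0,2\pi)$ the product of counting measure and normalized Lebesgue measure. In its real $L^2$ space, define
\[
U(t)(\nu,\phi)=w_\nu P(\nu t+\phi).
\]
This is a Lipschitz curve, because $\sum_\nu\nu^2w_\nu^2<\infty$.

On the fiber over $\nu$, identify the plane with orthonormal basis $(\sqrt2\cos j\phi,-\sqrt2\sin j\phi)$ with $\mathbb C$. For $\xi\in\mathcal G$, let $\mathcal E_\xi$ be the sum of these planes over the pairs $(\nu,j)$ with $\nu j=\xi$ and $1\le j\le J$. The spaces $\mathcal E_\xi$ are mutually orthogonal, and $U(t)$ lies in their closed sum. The components of $U(t)$ and $|U(t)|$ in $\mathcal E_\xi$ are $e^{i\xi t}\mathbf a_\xi$ and $e^{i\xi t}\mathbf b_\xi$, where
\[
\mathbf a_\xi=(w_{\xi/j}a_j)_{j\le\min(J,\xi)},\qquad\mathbf b_\xi=(w_{\xi/j}b_j)_{j\le\min(J,\xi)}.
\]
The ratio $w_{\xi/j}/(w_\xi j^\omega)$ lies in $[e^{-\varepsilon J},e^{\varepsilon J}]$. So \eqref{eq:gain} gives $\|\mathbf a_\xi\|\le r_0\|\mathbf b_\xi\|$ whenever $\xi\ge J$.

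On each such $\mathcal E_\xi$, let $N_0$ be the complex-linear map that sends $\mathbf b_\xi$ to $\mathbf a_\xi$ and vanishes on the orthogonal complement of $\mathbb C\mathbf b_\xi$. Let $N_0$ vanish on the rest of the space. Then $\|N_0\|\le r_0$ and
\[
U(t)=N_0|U(t)|+S(t),\qquad S(t)=\sum_{\xi<J}e^{i\xi t}\mathbf a_\xi.
\]

\paragraph{Step 3: an affine source and a sign gate.}
The curve $S$ has bounded frequencies, so it is smooth. On $[0,1]$ we can write
\[
S(t)=S_0+tS_1+\frac12\int_0^1|t-t'|\,S''(t')\,dt'.
\]
For a small constant $\beta>0$, introduce $V(t)\in L^2(0,1)$ by $V(t)(t')=(t-t')/\beta$. The integral term equals $\beta N_1|V(t)|$ for a bounded operator $N_1$ that does not depend on $\beta$.

Fix $j_0\in\{1,\dots,J\}$ with $b_{j_0}\ne0$, and let $\nu$ be a power of $2$. There is a unit vector $e$ on the fiber over $\nu$ with $\langle e,|U(t)|\rangle=w_\nu|b_{j_0}|\cos(j_0\nu t)$. Put $A_\nu=\beta w_\nu|b_{j_0}|\asymp\nu^{-1-\theta'}$, and add one scalar coordinate
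\[
o_\pm(t)=\beta\langle e,|U(t)|\rangle\pm A_\nu.
\]
Then $o_+\ge0\ge o_-$, so
\begin{equation}\label{eq:gate}
|o_+(t)|-|o_-(t)|=2A_\nu\cos(j_0\nu t).
\end{equation}
For $t\in[0,1]$, the curve $Z_\pm=(U,V,o_\pm)$ solves $Z_\pm=N|Z_\pm|+c_\pm+tc_1$. Here $\|N\|\le r_0+\beta\|N_1\|+\beta$, and we fix $\beta$ so that this is at most $r$. The norms of $c_\pm$ and $c_1$ are bounded independently of $\nu$, and $\|c_+-c_-\|=2A_\nu$.

\paragraph{Step 4: finite dimension.}
Let $\Pi$ be the orthogonal projection onto the span of the indicators of finitely many disjoint sets, one of which is the coordinate $o$. In the basis of normalized indicators, the absolute value acts coordinatewise. So
\[
Z^\Pi_\pm=\Pi N|Z^\Pi_\pm|+\Pi(c_\pm+tc_1)
\]
is a finite network, and $\|Z^\Pi_\pm-Z_\pm\|\le\|\Pi Z_\pm-Z_\pm\|/(1-r)$.

Let $\Pi$ tend strongly to the identity. The sets $Z_\pm([0,1])$ are compact, so the convergence is uniform in $t$. Total variation is lower semicontinuous under uniform convergence. By \eqref{eq:gate}, for some $\Pi$ the function $|o_+^\Pi|-|o_-^\Pi|$ has total variation $\Omega(A_\nu\nu)=\Omega(\nu^{-\theta'})$.

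Apply Appendix~\ref{app:net} to this network, so that $F_\pm=|o^\Pi_\pm|$. Multiply all linear terms by a constant to meet the norm bounds; this multiplies $F_\pm$ by the same constant. We obtain
\[
\int_0^1|F_+'-F_-'|\ge c'\nu^{-\theta'},\qquad\|d_+-d_-\|=O(\nu^{-1-\theta'}).
\]
Take the largest power of two $\nu$ with $c'\nu^{-\theta'}\ge7\alpha$. Then $\|d_+-d_-\|=O(\alpha^{1+1/\theta'})$, which is at most $\alpha^q$ for small $\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\ell=\delta/\sqrt n$ and center the ball at $0$. With the data of Lemma~\ref{lem:pair}, take $f=a^\top y$, the constraints $y\ge0$, and
\begin{equation}\label{eq:gpm}
g_\pm(x,y)=\tfrac12y^\top Hy-(\ell d_\pm+x_1d_1)^\top y.
\end{equation}
The solutions have norm at most $1$ on the ball. By homogeneity, the hyperobjectives are $\ell F_\pm(x_1/\ell)$. Let $\psi_\pm(x)=F'_\pm(x_1/\ell)$ be their first partial derivatives.

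By \eqref{eq:vol} and $(1-1/n)^{(n-1)/2}\ge e^{-1/2}$, the density of $x_1$ on $[0,\ell]$ is at least $1/(5\ell)$. Hence
\begin{equation}\label{eq:sep}
\EE_x(\psi_+-\psi_-)^2\ge49\alpha^2/5>8\alpha^2.
\end{equation}

Let $e$ be the unit vector along $d_+-d_-$. Sample $g_\pm(x,y;\zeta)=g_\pm(x,y)+\sigma\zeta e^\top y$ with $\zeta\sim\mathcal N(0,1)$. A sampled function carries the same information as one Gaussian observation with variance $\sigma^2$. The two possible means differ by at most $\ell\alpha^q$. For at most $\sigma^2/(\ell\alpha^q)^2$ samples, the relative entropy is at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

For each $x$, any estimate $\hat\psi$ therefore satisfies Le Cam's bound
\begin{equation}\label{eq:lecam}
\tfrac12\EE_+(\hat\psi-\psi_+)^2+\tfrac12\EE_-(\hat\psi-\psi_-)^2\ge\tfrac18(\psi_+-\psi_-)^2.
\end{equation}
Average over $x$ and use \eqref{eq:sep}.\qed

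\subsection{Proof of Theorem~\ref{thm:exact}}
We hide the sign in \eqref{eq:gpm} at the end of a randomly rotated chain, in the spirit of \cite{nesterov,woodworth}. Use \eqref{eq:gpm} with condition number $\kappa'=\kappa/2$ and $q=\sqrt{\kappa'}<q_*(\kappa')$. Put
\[
\varrho=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad\bar\Delta=\ell\alpha^q,\qquad T=\Big\lfloor\frac{\log(1/\bar\Delta)}{4\log(1/\varrho)}\Big\rfloor.
\]
Then $T=\Omega(\kappa\log(1/\alpha)+\sqrt\kappa\log(n/\delta))$ and $\varrho^T\ge\bar\Delta^{1/4}$. We show that $T$ queries do not suffice.

\paragraph{The instances.}
Let $U_1,\dots,U_T$ be independent Haar orthogonal matrices of a large size $D$. Fix a unit vector $v_0$, and put $v_k=U_kv_{k-1}$. Add unconstrained lower-level variables $w=(w_0,\dots,w_T)$ with objective
\[
\phi(w)=\frac1{2(1-\varrho^2)}\Big(\|w_0-v_0\|^2+\sum_{k=1}^T\|w_k-\varrho U_kw_{k-1}\|^2\Big).
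\]
Its Hessian has spectrum in $[\kappa'^{-1/2},\kappa'^{1/2}]$, and its minimizer is $w_k^*=\varrho^kv_k$.

Let $\bar g=\frac12(g_++g_-)+\phi$. Let $\chi_1$ be smooth, compactly supported, and equal to the identity on $[-2,2]$. Let $\chi_2$ be smooth, equal to $1$ near $0$, and zero on $[\frac14,\infty)$. Define
\[
\bar g_\pm=\bar g\mp\frac{\ell\|d_+-d_-\|}2\,\chi_1(e^\top y)\,\chi_2\big(\varrho^{-2T}\|w_T-w_T^*\|^2\big).
\]
The second and third derivatives of the added term are $O(\bar\Delta\varrho^{-3T})=O(\bar\Delta^{1/4})$, uniformly in $D$. So for small $\alpha$ both instances satisfy our assumptions with condition number $\kappa$.

The KKT conditions show that their solutions are $(y^*_\pm(x),w^*)$, where $y_\pm^*$ solves \eqref{eq:gpm}. Thus \eqref{eq:sep} still holds. A query distinguishes $\bar g_\pm$ from $\bar g$ only if $\|w_T-w^*_T\|\le\frac12\|w_T^*\|$. This forces
\begin{equation}\label{eq:hit}
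\langle w_T/\|w_T\|,v_T\rangle^2\ge\tfrac34.
\end{equation}

\paragraph{The chain cannot be shortcut.}
Fix $x$ and run the algorithm on $\bar g$. Each query can be answered by one product with each $U_k$ and one with each $U_k^\top$. Let $\mathcal F_t$ contain the random seed and all these products after $t$ queries.

Let $I_{k,t}$ be the span of the inputs to $U_k$ and the outputs of $U_k^\top$, and let $O_{k,t}=U_kI_{k,t}$. Both have dimension at most $2t$. Given $\mathcal F_t$, the matrices are independent, and $U_k$ is a uniformly random isometry from $I_{k,t}^\perp$ to $O_{k,t}^\perp$. Put $\epsilon_D=1/(D-2T)$ and
\[
a_{k,t}=\EE\|P_{I_{k,t}}v_{k-1}\|^2,\qquad\pi_{k,t}=\sup_z\EE\langle z,v_k\rangle^2,
\]
where $z$ ranges over $\mathcal F_t$-measurable vectors of norm at most $1$.

Condition further on $U_1,\dots,U_{k-1}$. The component of $v_k$ in $O_{k,t}$ is then determined, and its other component is spherically symmetric. Hence
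\[
\pi_{k,t}\le a_{k,t}+\epsilon_D.
\]
The next query enlarges $I_{k,t}$ by the span of $z$ and $U_k^\top z'$. Here $z\perp I_{k,t}$ and $z'\perp O_{k,t}$ are $\mathcal F_t$-measurable, and each is zero or a unit vector. We have
\[
\EE\langle z,v_{k-1}\rangle^2\le\pi_{k-1,t},\qquad\EE\langle U_k^\top z',v_{k-1}\rangle^2\le\epsilon_D,\qquad\EE\langle z,U_k^\top z'\rangle^2\le\epsilon_D.
\]
Except with probability $4\epsilon_D$, we have $|\langle z,U_k^\top z'\rangle|\le\frac12$. In that case the squared projection of $v_{k-1}$ on the new span is at most twice the sum of its squared inner products with the two vectors. Therefore
\[
a_{k,t+1}\le a_{k,t}+2\pi_{k-1,t}+6\epsilon_D.
\]
Since $a_{k,0}=0$, induction on $t$ gives $a_{k,t},\pi_{k,t}=O_T(1/D)$ whenever $k>t$.

Query $j\le T$ is $\mathcal F_{j-1}$-measurable. So for large $D$, uniformly in $x$, with probability at least $\frac12$ no query satisfies \eqref{eq:hit}. On that event the runs on $\bar g_+$ and $\bar g_-$ coincide. This gives \eqref{eq:lecam}, with the expectations also taken over the matrices. By \eqref{eq:sep}, some choice of matrices and sign has mean-square error above $\alpha^2$.\qed

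\subsection{Proof of Proposition~\ref{prop:exp}}
Write $p=2k+2$, $r=1-1/k$ and $A_j=\frac12(r/2)^j$. Define
\[
u_0=x-\tfrac12,\qquad u_{j+1}=r\big(|u_j|-A_j/2\big).
\]
On $[0,1]$ we have $|u_j|\le A_j$, and $|u_j'|=r^j$ almost everywhere. Replace the last coordinate by $u_k\pm A_k$, whose absolute value is $F_\pm=A_k\pm u_k$. Then $|F_+'-F_-'|=2r^k\ge\frac12$ almost everywhere.

Apply Appendix~\ref{app:net} and use the variable $\bar y=H^{1/2}y$. The constraints become $H^{-1/2}\bar y\ge0$, and the objective becomes
\[
\tfrac12\|\bar y\|^2-\big\langle\bar y,(I-M^2)^{-1/2}(c,-c)\big\rangle.
\]
The input vector $(e_0,-e_0)$ and the output vector $(e_k,e_k)$ lie in $\ker M$, so the change of variables fixes them. Hence $f$ and the solution map are $\sqrt2$-Lipschitz.

The two linear terms differ by at most $(1-r^2)^{-1/2}\,2\sqrt2A_k\le\sqrt k\,2^{-k}$. The Gaussian argument for \eqref{eq:lecam} thus applies to any number of samples up to $\sigma^24^k/k\ge\sigma^22^p/(2p)$. It gives mean-square error at least $1/32$.\qed

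\subsection{Proof of Theorem~\ref{thm:goldstein}}
Let $\bar F$ be the average of $F$ over balls of radius $\delta/2$. It is continuously differentiable, and $\nabla\bar F(z)\in\partial_{\delta/2}F(z)$. By Theorem~\ref{thm:upper}, the mean of $g_t$ given $z_t$ and the past is within $\alpha$ of $\nabla\bar F(z_t)$. Also $\|g_t\|\le\bar L$. Since $z_t$ is uniform on $[x_{t-1},x_t]$,
\[
-\Delta_F-\bar L\delta\le\EE[\bar F(x_T)-\bar F(x_0)]\le\sum_t\EE\langle g_t,\Delta_t\rangle+TD\alpha.
\]
On each block, the regret bound for projected online gradient descent gives
\[
\sum\langle g_t,\Delta_t\rangle\le-D\Big\|\sum g_t\Big\|+\tfrac52D\bar L\sqrt M.
\]
Orthogonality of martingale differences gives $\EE\|\sum(g_t-\nabla\bar F(z_t))\|\le M\alpha+\bar L\sqrt M$ on each block. Combining the three bounds, a uniformly random block satisfies
\[
\EE\Big\|\frac1M\sum\nabla\bar F(z_t)\Big\|\le\frac{\Delta_F+\bar L\delta}{DT}+2\alpha+\frac{4\bar L}{\sqrt M}\le\epsilon.
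\]
The points of a block lie within $MD=\delta/2$ of their mean. So this average of gradients belongs to $\partial_\delta F(x_{\rm out})$.

All queries lie within $TD+1$ of $x_0$, so Theorem~\ref{thm:upper} applies with $R=\|y^*(x_0)\|+C(TD+1)$. Multiplying its cost by $T$ gives the stated complexity.\qed

\end{document}
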